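# SHARP MODULI OF CONTINUITY FOR M-CONVEX AND L-CONVEX FUNCTIONS IN CONTINUOUS VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Murota and Shioura, a closed proper M-convex or L-convex function is continuous on its effective domain. We weaken closedness to lower semicontinuity at a single point of the domain, and we make the conclusion quantitative. Near that point the function has, on its domain, a uniform modulus of continuity that is at most $\lfloor n/2\rfloor$ times its modulus of lower semicontinuity at the point, plus a linear term. Here $n$ is the number of variables, and the norm is $\ell_1$ for M-convex and $\ell_\infty$ for L-convex functions. For closed functions with compact domain (in the L-convex case, constant along the all-one vector and with domain compact modulo that direction), the global modulus is at most $\lfloor n/2\rfloor$ times the largest modulus at a vertex. In both estimates the factor is best possible for every $n\ge2$.

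**Keywords:** Discrete convex analysis, convex function, modulus of continuity, submodular function, base polytope.

## 1. Introduction

Discrete convex analysis [11] is built on two mutually conjugate classes of functions, the M-convex and the L-convex functions. Murota–Shioura [12, 13, 14] carried these classes, and their variants called M$^\natural$-convex and L$^\natural$-convex functions, from integer to real variables. Later work includes applications to operations models by Chen–Li [3], the related notion of S-convexity [4], and a theory for other root systems by Iwamasa [9], where the functions in real variables are locally polyhedral.

A convex function is locally Lipschitz on the relative interior of its effective domain, so questions of continuity concern the boundary. Gale–Klee–Rockafellar [8] showed that closed convex functions are continuous on polytopes contained in their domains, and Ernst [6] showed that a local polyhedrality assumption is unavoidable in such a statement. The work closest to ours is that of Murota–Shioura [15]. They proved that closed proper M-, M$^\natural$-, L- and L$^\natural$-convex functions have locally simplicial domains, and hence are continuous on these domains. They also observed that in the L-convex case upper semicontinuity needs no closedness. These results give no rate of continuity, and to our knowledge no boundary estimate for these classes has been given since.

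This paper shows that the behavior of such a function at one point controls its uniform continuity near that point, and determines the best constant. For $x\in\operatorname{dom}f$ and $t\ge0$ let
$$\omega_f(x;t)=\sup\{f(x)-f(y)\mid \|y-x\|\le t\}.$$
We call this the *modulus of lower semicontinuity* of $f$ at $x$, since it tends to $0$ as $t\downarrow0$ exactly when $f$ is lower semicontinuous at $x$. The norm is $\|\cdot\|_1$ for M-convex functions and $\|\cdot\|_\infty$ for L-convex functions. The corresponding norms for the $\natural$-variants are given in Section 2.1, together with all definitions.

**Theorem 1.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous at a point $x\in\operatorname{dom}f$.*

(i) *If $f$ is M-convex, there are a neighborhood $U$ of $x$ and a constant $c$ such that*
$$|f(y)-f(z)|\le\lfloor n/2\rfloor\,\omega_f(x;\|y-z\|)+c\|y-z\|\qquad(y,z\in U\cap\operatorname{dom}f).$$

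(ii) *If $f$ is M$^\natural$-convex, the same holds with the factor $\lceil n/2\rceil$.*

**Theorem 1.2.** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous at a point $p\in\operatorname{dom}g$.*

(i) *If $g$ is L-convex, there are a neighborhood $U$ of $p$ and a constant $c$ such that*
$$|g(q)-g(z)|\le\lfloor n/2\rfloor\,\omega_g(p;\|q-z\|)+c\|q-z\|\qquad(q,z\in U\cap\operatorname{dom}g).$$

(ii) *If $g$ is L$^\natural$-convex, the same holds with the factor $\lceil n/2\rceil$.*

A closed function is lower semicontinuous everywhere, so these theorems contain Theorems 1.1 and 1.2 of [15]. On a compact domain, finitely many points control the whole function and no linear term is needed.

**Theorem 1.3.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed and proper.*

(i) *Suppose that $f$ is M-convex and $\operatorname{dom}f$ is compact, or that $f$ is L-convex and constant in the direction $\mathbf 1=(1,\dots,1)$ and $\operatorname{dom}f/\mathbb R\mathbf 1$ is compact. Then*
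$$|f(y)-f(z)|\le\lfloor n/2\rfloor\,\max_v\omega_f(v;\|y-z\|)\qquad(y,z\in\operatorname{dom}f),$$
*where $v$ runs over the vertices of the polytope $\operatorname{dom}f$ or $\operatorname{dom}f/\mathbb R\mathbf 1$, respectively.*

(ii) *If $f$ is M$^\natural$-convex or L$^\natural$-convex and $\operatorname{dom}f$ is compact, the same holds with the factor $\lceil n/2\rceil$ and the vertices of $\operatorname{dom}f$.*

**Theorem 1.4.** *For every $n\ge2$ and each of the four classes, with the norms specified, the factors in Theorems 1.1–1.3 cannot be replaced by smaller ones.*

For general convex functions these estimates fail with any factor, even on a rectangle (Example 2.5). We also show that every M-convex function, closed or not, is upper semicontinuous on its domain (Theorem 3.2). For closed proper functions in the four classes, subdifferentiability at a point implies Lipschitz continuity on the domain near that point (Corollary 3.5).

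## 2. Preliminaries

### 2.1. M-convex and L-convex functions

Let $N=\{1,\dots,n\}$ and $\kappa=\lfloor n/2\rfloor$. We write $\chi_X$ for the characteristic vector of $X\subseteq N$, and $\chi_i=\chi_{\{i\}}$. A *root* is a vector $\chi_i-\chi_j$ with $i\ne j$. For $x\in\mathbb R^n$ we put $x(X)=\sum_{i\in X}x(i)$ and $\operatorname{osc}x=\max_ix(i)-\min_ix(i)$. The sets where $x$ is positive and negative are $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$. Componentwise maximum and minimum are denoted by $\vee$ and $\wedge$.

Functions take values in $\mathbb R\cup\{+\infty\}$, and $\operatorname{dom}f$ is the set where $f$ is finite. *Proper* means that this set is nonempty, and *closed* means lower semicontinuous on $\mathbb R^n$. We use the definitions of [15], which do not include closedness. A convex function $f$ is *M-convex* if it has the following property.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $i\in\operatorname{supp}^+(x-y)$ there is $j\in\operatorname{supp}^-(x-y)$ such that, for all sufficiently small $\alpha\ge0$,
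$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j)).$$

A convex function $g$ is *L-convex* if it has the following two properties.

**(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$.

**(LF2)** There is $r\in\mathbb R$ with $g(p+\alpha\mathbf 1)=g(p)+\alpha r$ for all $p$ and all $\alpha\in\mathbb R$.

A function $f$ on $\mathbb R^n$ is *M$^\natural$-convex* if its lift $\hat f$ to $\mathbb R^{n+1}$ is M-convex, where $\hat f(-x(N),x)=f(x)$ and $\hat f=+\infty$ elsewhere. A function $g$ is *L$^\natural$-convex* if its lift $\hat g(p_0,p)=g(p-p_0\mathbf 1)$ is L-convex. For these two classes we use the norms $\|x\|=\|x\|_1+|x(N)|$ and $\|p\|=\operatorname{osc}(0,p)$, respectively. Then
$$\omega_f(x;t)=\omega_{\hat f}((-x(N),x);t),\qquad \omega_g(p;t)=\omega_{\hat g}((0,p);t/2).\tag{2.1}$$

The *conjugate* of $f$ is $f^\bullet(p)=\sup_x\{p^{\mathrm T}x-f(x)\}$.

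**Theorem 2.1** ([14, Theorem 1.1 and Proposition 2.2]). *Conjugation is a bijection between closed proper M-convex and closed proper L-convex functions. The sum $x(N)$ is constant on the domain of a closed proper M-convex function.*

A polyhedron is called *M-convex* if its indicator function is M-convex.

**Theorem 2.2** ([15, Theorems 3.2 and 4.2]). *If $f$ is closed proper M-convex, then $\operatorname{cl}(\operatorname{dom}f)$ is an M-convex polyhedron. If $g$ is proper L-convex, then $\operatorname{cl}(\operatorname{dom}g)$ is a polyhedron.*

The M-convex polytopes are the base polytopes of submodular set functions. We need two standard facts about them (see [7] and [11, Chapter 4]).

**(B1)** A polytope is M-convex if and only if all its edges are parallel to roots.

**(B2)** For an M-convex polytope and a chain of subsets of $N$, some vertex maximizes $x(X)$ over the polytope for all members $X$ of the chain at once. This is the greedy theorem of Edmonds [5].

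### 2.2. Basic facts from convex analysis

We write $\operatorname{ri}$ for the relative interior and $\partial f$ for the subdifferential. Let $f$ be proper convex and let $\bar f$ be its closure. On $\operatorname{ri}(\operatorname{dom}f)$ we have $f=\bar f$ and $\partial f\ne\emptyset$ [16, Theorems 7.4 and 23.4]. The equality $f(x)=\bar f(x)$ holds exactly when $f$ is lower semicontinuous at $x$.

A set is *locally simplicial* if near each of its points it coincides with a finite union of simplices contained in it. Polyhedra have this property.

**Theorem 2.3** ([8], [16, Theorem 10.2]). *A convex function is upper semicontinuous relative to every locally simplicial subset of its domain. A closed convex function is continuous relative to every such set.*

The next lemma expresses $\omega_f$ through the conjugate. Here $\|\cdot\|_*$ is the dual norm.

**Lemma 2.4.** *Let $f$ be proper convex, $x\in\operatorname{dom}f$ and $t>0$. There is $q\in\operatorname{dom}f^\bullet$ such that*
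$$\omega_f(x;t)=\varepsilon+t\|q\|_*,\qquad\text{where }\ \varepsilon=f(x)+f^\bullet(q)-q^{\mathrm T}x\ge0.$$
*In particular, $f(z)\ge f(x)+q^{\mathrm T}(z-x)-\varepsilon$ for all $z$.*

*Proof.* The open ball of radius $t$ around $x$ meets $\operatorname{ri}(\operatorname{dom}f)$. Fenchel's duality theorem [16, Theorem 31.1] therefore gives
$$\inf_{\|y-x\|\le t}f(y)=\max_q\{q^{\mathrm T}x-t\|q\|_*-f^\bullet(q)\}.\qquad\square$$

Polyhedrality of the domain, which suffices for continuity of a closed convex function, does not suffice for our estimates.

**Example 2.5** (adapted from [16, Section 23]). Let $\theta$ be continuous, concave and increasing on $[0,1]$ with $\theta(0)=0$. Put
$$f(a,b)=\max\{|a|,\,1-\theta(b)\}\quad\text{on }[-1,1]\times[0,1],$$
and $f=+\infty$ elsewhere. This function is closed, proper and convex. Since $f(a,b)\ge|a|$, with equality at the four vertices, we have $\omega_f(v;t)\le t$ at each vertex $v$, in either the $\ell_1$ or the $\ell_\infty$ norm. But whenever $|a|<1$, we have $f(a,0)-f(a,t)=\theta(t)$ for small $t$. So the modulus of continuity can be arbitrarily bad in every neighborhood of $(1,0)$. □

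## 3. Moduli of Continuity of M-/L-convex Functions

We first deal with M-convex functions that are not closed. Passing to the closure is not an option.

**Example 3.1.** For $n\ge3$, the indicator function of a relatively open Euclidean ball in the hyperplane $x(N)=0$ is M-convex. By Theorem 2.2, its closure is not. □

Locally, however, the situation is as good as in the closed case.

**Theorem 3.2.** *Let $f$ be a proper M-convex function.*

(i) *The set $\operatorname{dom}f$ is locally simplicial, and $f$ is upper semicontinuous relative to it.*

(ii) *If $f$ is lower semicontinuous at $x\in\operatorname{dom}f$, there is a closed cube $Q$ of positive side length centered at $x$ such that the function $f_Q$, equal to $f$ on $Q$ and to $+\infty$ elsewhere, is closed proper M-convex.*

*Proof.* See Section 4.1. □

Suppose that $P=\operatorname{cl}(\operatorname{dom}f)$ is a polyhedron. The *open star* of $x\in P$ is
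$$\operatorname{st}(x)=\{(1-\mu)x+\mu y\mid y\in P,\ 0\le\mu<1\}.$$
It is the union of the relative interiors of the faces of $P$ containing $x$, and it is a neighborhood of $x$ in $P$. Our main estimates hold on all of its compact subsets.

**Theorem 3.3.** *Let $f$ be closed proper M-convex.*

(i) *Let $x\in\operatorname{dom}f$ and let $K\subseteq\operatorname{st}(x)$ be compact. Then $K\subseteq\operatorname{dom}f$, and there is a constant $c$ with*
$$\omega_f(y;t)\le\kappa\,\omega_f(x;t)+ct\qquad(y\in K,\ t>0).$$

(ii) *If $\operatorname{dom}f$ is compact, then $\omega_f(y;t)\le\kappa\max_v\omega_f(v;t)$ for all $y\in\operatorname{dom}f$ and $t>0$, where $v$ runs over the vertices of $\operatorname{dom}f$.*

*Proof.* See Section 4.2. □

**Theorem 3.4.** *Let $g$ be proper L-convex.*

(i) *Let $g$ be lower semicontinuous at $p\in\operatorname{dom}g$ and let $K\subseteq\operatorname{st}(p)$ be compact. Then $K\subseteq\operatorname{dom}g$, and there is a constant $c$ with*
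$$\omega_g(q;t)\le\kappa\,\omega_g(p;t)+ct\qquad(q\in K,\ t>0).$$

(ii) *If $g$ is closed, $r=0$ in* (LF2)*, and $\operatorname{dom}g/\mathbb R\mathbf 1$ is compact, then $\omega_g(q;t)\le\kappa\max_v\omega_g(v;t)$ for all $q\in\operatorname{dom}g$ and $t>0$, where $v$ runs over the vertices of $\operatorname{dom}g/\mathbb R\mathbf 1$.*

*Proof.* See Section 4.3. □

*Proof of Theorems 1.1–1.3.* For $y,z\in\operatorname{dom}f$ and $t=\|y-z\|$ we have
$$|f(y)-f(z)|\le\max\{\omega_f(y;t),\omega_f(z;t)\}.$$
For Theorem 1.1(i), apply Theorem 3.3(i) to the function $f_Q$ of Theorem 3.2, with $K$ a compact neighborhood of $x$ in $\operatorname{cl}(\operatorname{dom}f_Q)$ contained in the star, and note that $\omega_{f_Q}(x;t)\le\omega_f(x;t)$. Theorem 1.2(i) follows in the same way from Theorem 3.4(i). Theorem 1.3(i) follows from Theorems 3.3(ii) and 3.4(ii). The $\natural$-variants are obtained by applying these estimates to the lifts, using (2.1) and $\lfloor(n+1)/2\rfloor=\lceil n/2\rceil$. □

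**Corollary 3.5.** *Let $f$ be closed, proper, and M-, M$^\natural$-, L- or L$^\natural$-convex. For $0<\alpha\le1$, let $H_\alpha$ be the set of $x\in\operatorname{dom}f$ with $\omega_f(x;t)=O(t^\alpha)$ as $t\downarrow0$.*

(i) *Each point of $H_\alpha$ has a neighborhood in $\operatorname{dom}f$ on which $f$ is $\alpha$-Hölder continuous.*

(ii) *The set $H_\alpha$ is convex, and its complement in $\operatorname{cl}(\operatorname{dom}f)$ is a union of faces.*

(iii) *We have $H_1=\{x\mid\partial f(x)\ne\emptyset\}$. Under the hypotheses of Theorem 1.3, $f$ is Lipschitz on $\operatorname{dom}f$ if and only if it has a subgradient at every vertex.*

*Proof.* See Section 4.4. □

We now show that the factor $\kappa$ is sharp. Let $n\ge2$ and $X_k=\{1,\dots,k\}$. There are exactly $\kappa$ odd numbers $k$ with $1\le k<n$, and $\sum_{\rm odd}$ denotes summation over them. We use the standard fact that a sum of univariate convex functions of the differences $p(k)-p(k+1)$ is L-convex [11].

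**Example 3.6** (the local estimates). Let $h(s)=s\log(1/s)$ for $s>0$ and $h(0)=0$. This function is concave and is increasing near $0$. As $s\downarrow0$,
$$\frac{h(s)}{h(s/\kappa)}\to\kappa,\qquad\frac{s}{h(s)}\to0.\tag{3.1}$$

(a) Let $f(x)=-\sum_{\rm odd}h(x(X_k))$ on the set where $x(N)=0$, $x(X_k)\ge0$ for odd $k<n$, and $x(X_k)\le0$ for even $k<n$. Put $f=+\infty$ elsewhere. When $x(N)=0$ we have $p^{\mathrm T}x=\sum_{k<n}x(X_k)(p(k)-p(k+1))$. Hence $f^\bullet$ is a sum of convex functions of consecutive differences, and $f$ is closed proper M-convex by Theorem 2.1.

On $\operatorname{dom}f$ we have $\sum_{\rm odd}x(X_k)\le\sum_{\rm odd}x(k)\le\|x\|_1/2$. By concavity, $\omega_f(0;2s)\le\kappa h(s/\kappa)$ for small $s$.

For $\eta>0$ define $y$ by $y(N)=0$, $y(X_k)=0$ for odd $k<n$, and $y(X_k)=-\eta$ for even $k<n$. For $0<s\le\eta$, the point $z=y+s(\chi_1-\chi_n)$ satisfies
$$\|y-z\|_1=2s,\qquad f(y)-f(z)=\kappa h(s).$$
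Taking $\eta$ small and letting $s\downarrow0$, we see from (3.1) that Theorem 1.1(i) fails at $x=0$ for any factor smaller than $\kappa$, whatever $U$ and $c$ are.

(b) Let $g(p)=-\sum_{\rm odd}h(p(k)-p(k+1))$ if $p(1)\ge\dots\ge p(n)$, and $g=+\infty$ otherwise. This function is closed proper L-convex, and $\omega_g(0;s/2)\le\kappa h(s/\kappa)$ for small $s$. Put $q(i)=-\lceil i/2\rceil\eta$ and $d=\sum_{\rm odd}(\chi_k-\chi_{k+1})$. For $0<s\le\eta$, the point $z=q+(s/2)d$ satisfies
$$\|q-z\|_\infty=s/2,\qquad g(q)-g(z)=\kappa h(s).$$
Hence the factor in Theorem 1.2(i) cannot be lowered either. □

**Example 3.7** (the vertex estimate). Here linear functions on suitable polytopes suffice.

(a) Let $A_0=\{1\}$, $A_k=\{2k,2k+1\}$ for $0<k<\kappa$, and $A_\kappa=\{2\kappa\}$. Let $B$ be the Minkowski sum of the polytopes
$$B_k=\operatorname{conv}\bigl(\{0\}\cup\{\chi_i-\chi_j\mid i\in A_k,\ j\in A_{k+1}\}\bigr)\qquad(0\le k<\kappa)$$
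and the segments with endpoints $\pm(\chi_{2k}-\chi_{2k+1})$ for $0<k<\kappa$. Each $B_k$ is a pyramid over a product of two simplices, and its edges are parallel to roots. So $B$ is M-convex by (B1). Take a vector $p$ equal to $-k$ on $A_k$, and let $f(x)=p^{\mathrm T}x$ on $B$ and $f=+\infty$ elsewhere.

A vertex $v$ of $B$ is the unique maximizer of a linear function with distinct coefficients. Let $a_k$ and $b_k$ be the indices in $A_k$ with the largest and the smallest coefficient. Then
$$v=\sum_{0\le k<\kappa}\theta_k(\chi_{a_k}-\chi_{b_{k+1}})+\sum_{0<k<\kappa}(\chi_{a_k}-\chi_{b_k}),\qquad\theta_k\in\{0,1\}.$$
Let $q=\chi_{\{a_0,\dots,a_{\kappa-1}\}}$. The maximum of $(q-p)^{\mathrm T}x$ on $B_k$ is $0$, attained both at $0$ and at $\chi_{a_k}-\chi_{b_{k+1}}$. On the $k$th segment the maximum is attained at $\chi_{a_k}-\chi_{b_k}$. Thus $v$ maximizes $(q-p)^{\mathrm T}x$ on $B$, and
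$$f(v)-f(z)\le q^{\mathrm T}(v-z)\le\|v-z\|_1/2\qquad(z\in B).$$
So $\omega_f(v;t)\le t/2$ at every vertex. On the other hand, $\chi_1-\chi_{2\kappa}$ is parallel to the affine hull of $B$, and a step of length $t$ in this direction changes $f$ by $\kappa t/2$.

(b) Put $\beta_k(p)=p(k)-p(k+1)$ for $k<n$ and $\beta_n(p)=1-p(1)+p(n)$. Let $g=\sum_{\rm odd}\beta_k$ where all $\beta_k\ge0$, and $g=+\infty$ elsewhere. Then $g$ is closed proper L-convex, and $\operatorname{dom}g/\mathbb R\mathbf 1$ is a simplex with barycentric coordinates $\beta_k$.

At the vertex $v$ with $\beta_k(v)=1$, either $g(v)=0=\min g$, or $g(v)=1$ and $g\ge\beta_k$. In both cases $\omega_g(v;t)\le2t$. In the interior, a step of length $t$ along the vector $d$ of Example 3.6(b) changes $g$ by $2\kappa t$. □

These examples prove Theorem 1.4 for M-convex and L-convex functions. The M-convex examples have $x(N)=0$ on their domains and the L-convex ones have $r=0$, so they are lifts of M$^\natural$- and L$^\natural$-convex functions in $n-1$ variables. By (2.1) and $\operatorname{osc}d=2\|d\|_\infty$, they prove the remaining cases as well.

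## 4. Proofs

### 4.1. Proof of Theorem 3.2

Let $D=\operatorname{dom}f$. For $x\in D$, let $C(x)=\{\mu(y-x)\mid y\in D,\ \mu\ge0\}$, which is a convex cone. Let $V(x)=C(x)\cap(-C(x))$, and let $R(x)$ be the set of roots in $C(x)$. Applying (M-EXC) to a pair of points in both orders gives the following property.

**(E)** Let $d\in C(x)$. For each $i\in\operatorname{supp}^+(d)$ there is $j\in\operatorname{supp}^-(d)$ with $\chi_i-\chi_j\in R(x)$. For each $j\in\operatorname{supp}^-(d)$ there is $i\in\operatorname{supp}^+(d)$ with $\chi_i-\chi_j\in R(x)$.

For closed $f$ the next lemma is [15, Lemma 4.4]. The proof there uses a lower bound on the exchange step, which is not available without closedness.

**Lemma 4.1.** *For every $x\in D$, the cone $C(x)$ is generated by $R(x)$.*

*Proof.* Let $C_0\subseteq C(x)$ be the convex cone generated by $R(x)$. We use downward induction on $\dim V(x)$.

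Suppose first that $R(x)\subseteq V(x)$, which covers the start of the induction. Then $C_0$ is a linear subspace. Given $d\in C(x)$, choose $d'\in d+C_0\subseteq C(x)$ with the smallest support. If $d'\neq0$, then (E) gives $\chi_i-\chi_j\in R(x)$ with $d'(i)>0>d'(j)$, and subtracting a multiple of this root reduces the support. Hence $d'=0$ and $d\in C_0$.

Now suppose that $R(x)\not\subseteq V(x)$. We claim that
$$C(x)\subseteq C_0+\mathbb Re\qquad\text{for every }e\in R(x)\setminus V(x).\tag{4.1}$$
Write $e=\chi_a-\chi_b$, take $\alpha>0$ with $x+2\alpha e\in D$, and put $x'=x+\alpha e$. Then $C(x')=C(x)+\mathbb Re$, so $\dim V(x')>\dim V(x)$. By induction it suffices to show that every root $e'=\chi_i-\chi_j$ in $C(x')$ lies in $C_0+\mathbb Re$. This is clear if $e'=\pm e$. Otherwise choose $\mu>1$ with $d=e'+\mu e\in C(x)$, and apply (E) to $d$.

- If $i\in\{a,b\}$, then $\operatorname{supp}^+(d)=\{a\}$. So $\chi_a-\chi_j\in R(x)$, and this root equals $e'$ modulo $\mathbb Re$.
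- If $j\in\{a,b\}$, then $\operatorname{supp}^-(d)=\{b\}$. So $\chi_i-\chi_b\in R(x)$, and this root equals $e'$ modulo $\mathbb Re$.
- If $i,j\notin\{a,b\}$, then either $e'\in R(x)$, or both $\chi_i-\chi_b$ and $\chi_a-\chi_j$ lie in $R(x)$. The sum of the latter two is $e'+e$.

This proves (4.1). In particular, $C(x)\subseteq\operatorname{span}C_0$.

Assume that some $d\in C(x)$ is not in $C_0$. There are a facet $F$ of $C_0$ and a linear function $\ell$ on $\operatorname{span}C_0$ such that $\ker\ell=\operatorname{span}F$, $\ell\le0$ on $C_0$, and $\ell(d)>0$. By (4.1), $\ell(e)<0$ for every $e\in R(x)\setminus V(x)$. So the roots generating $F$ lie in $V(x)$, and $\ker\ell\subseteq V(x)$. For $e\in R(x)\setminus V(x)$, the vector $-e$ is then a positive multiple of $d$ plus an element of $V(x)$. Thus $-e\in C(x)$, a contradiction. □

By Lemma 4.1 and the convexity of $D$, the cone $C(x)$ is polyhedral and there is an open cube $W$ centered at $x$ with
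$$D\cap W=(x+C(x))\cap W.$$
Together with Theorem 2.3, this proves (i). It also shows that the closure $\bar f$ is continuous on $D$.

**Lemma 4.2.** *If $f$ is lower semicontinuous at $x$, then $f=\bar f$ on $D\cap W$.*

*Proof.* Put $\Delta=f-\bar f\ge0$ on $D$. For a nonempty face $F$ of $C(x)$, let $F^\circ=(x+\operatorname{ri}F)\cap W$. We show that $\Delta=0$ on $F^\circ$ by downward induction on $\dim F$. If $F=C(x)$, this holds because $F^\circ\subseteq\operatorname{ri}D$.

Let $F\ne C(x)$ and $y\in F^\circ$. Then $C(y)=C(x)+\operatorname{span}F$ and $V(y)=\operatorname{span}F\neq C(y)$. By Lemma 4.1, $\operatorname{span}F$ is spanned by roots and $R(y)\setminus V(y)\ne\emptyset$.

Fix a root $e=\chi_i-\chi_j\in\operatorname{span}F$. Choose $d=\chi_a-\chi_b\in R(y)\setminus V(y)$, with $a=i$ or $b=j$ if such a choice exists. For small $\sigma>0$ and small $|\beta|$, the point $y+\sigma d+\beta e$ lies in $F_1^\circ$ for a face $F_1\supsetneq F$. By induction, $\Delta$ vanishes at these points.

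Put $z=y+\sigma(d+2e)$. We claim that for all small $\alpha>0$,
$$f(y)+f(z)\ge f(y+\alpha e)+f(z-\alpha e).\tag{4.2}$$
If $a=i$, then $\operatorname{supp}^-(y-z)=\{i\}$, and (M-EXC) for $y,z$ and the index $j$ gives (4.2). If $a\ne i$, apply (M-EXC) to $z,y$ and the index $i$. The partner of $i$ is $j$ or $b$, and the partner $j$ gives (4.2). Suppose the partner is $b\ne j$. Then $\chi_i-\chi_b\in R(y)$, and the choice of $d$ forces $\chi_i-\chi_b\in V(y)$. Consequently
$$\chi_a-\chi_j=d+e-(\chi_i-\chi_b)\in C(y)\setminus V(y),$$
which contradicts the choice of $d$. This proves (4.2).

For a fixed small $\beta>0$, convexity and (4.2) bound the directional derivative as follows:
$$f'(y;e)\le\frac{f(y+\alpha e)-f(y)}\alpha\le\frac{\bar f(z)-\bar f(z-\alpha e)}\alpha\le\frac{\bar f(z+\beta e)-\bar f(z)}\beta.$$
Let $\sigma\downarrow0$, using the continuity of $\bar f$ on $D$, and then let $\beta\downarrow0$. We obtain $f'(y;e)\le\bar f'(y;e)$.

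This holds for every $y\in F^\circ$ and for both $e$ and $-e$. On a line in $F^\circ$, the function $\Delta$ is a difference of finite convex functions on an open interval. It is therefore constant on every such line parallel to a root. These roots span $\operatorname{span}F$, so $\Delta$ is locally constant, and hence constant, on the relatively open convex set $F^\circ$.

Finally, $y_\mu=x+\mu(y-x)\in F^\circ$ for $0<\mu\le1$. As $\mu\downarrow0$, we have $\limsup f(y_\mu)\le f(x)$ by convexity, while $\bar f(y_\mu)\to\bar f(x)=f(x)$. So the constant is $0$. □

To prove (ii), take a closed cube $Q\subseteq W$ centered at $x$. By Lemma 4.2, $f$ is continuous on the polytope $D\cap Q$, so $f_Q$ is closed. A small exchange between two points of $Q$ stays in $Q$, so $f_Q$ satisfies (M-EXC). □

### 4.2. Proof of Theorem 3.3

The idea is to flatten the slope of an affine minorant of $f$ while losing little in its value at $y$. We use the following inequality. It belongs to the family of contraction inequalities for nonlinear Dirichlet forms that goes back to Bénilan–Picard [1] (see also [2]), and a special case is [13, Proposition 3.10]. We include a proof.

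**Lemma 4.3.** *Let $g$ be L-convex. Let $a,w\in\mathbb R^n$ be such that $w(i)=\max_jw(j)$ whenever $a(i)>0$, and $w(i)=\min_jw(j)$ whenever $a(i)<0$. Then for all $q$,*
$$g(q+a+w)+g(q)\ge g(q+a)+g(q+w).$$

*Proof.* We may assume that the left side is finite and, by (LF2), that $\min_jw(j)=0$. Put $s=\max_jw(j)$ and $m=q+(a\wedge0)$. Then $m=(q+a+w)\wedge q\in\operatorname{dom}g$. The vectors $q+a+w$ and $m+s\mathbf 1$ have meet $m+w$ and join $q+a+s\mathbf 1$. The vectors $q$ and $m+w$ have meet $m$ and join $q+w$. Hence
$$g(q+a+w)+g(m)\ge g(m+w)+g(q+a),\qquad g(q)+g(m+w)\ge g(m)+g(q+w).$$
All terms are finite, and adding the two inequalities proves the lemma. □

Let $f$ be closed proper M-convex and $g=f^\bullet$. For $x\in\operatorname{dom}f$ put
$$G_x(p)=f(x)+g(p)-p^{\mathrm T}x.$$
This function is nonnegative and, by Theorem 2.1, L-convex. It is therefore constant in the direction $\mathbf 1$.

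Call $X\subseteq N$ *tight* at $x$ if $z(X)\le x(X)$ for all $z\in\operatorname{dom}f$. The sets $\emptyset$ and $N$ are tight. Write $i\succeq j$ if every tight set containing $j$ contains $i$. This relation is reflexive and transitive. Call $\nu\in\mathbb R^n$ *monotone* if $i\succeq j$ implies $\nu(i)\ge\nu(j)$.

**Lemma 4.4.** *If $\nu$ is monotone, then $G_x(p+\nu)\le G_x(p)$ for all $p$.*

*Proof.* We have $G_x(p)=\sup_z\{f(x)-f(z)+p^{\mathrm T}(z-x)\}$. So if $X$ is tight, then $G_x(p+s\chi_X)\le G_x(p)$ for all $s\ge0$. Conversely, if $G_x(p+s\chi_X)$ is bounded over $s\ge0$ for some $p$, then $X$ is tight.

For tight sets $X,Y$, $p\in\operatorname{dom}g$ and $s\ge0$, (LF1) gives
$$G_x(p+s\chi_{X\cup Y})+G_x(p+s\chi_{X\cap Y})\le2G_x(p).$$
Since $G_x\ge0$, the sets $X\cup Y$ and $X\cap Y$ are tight.

It follows that each set $\{i\mid i\succeq j\}$ is tight, and so is each upper level set of $\nu$, being a union of such sets. Finally, $\nu$ is a multiple of $\mathbf 1$ plus a nonnegative combination of the characteristic vectors of its upper level sets. □

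The next lemma is the source of the factor $\kappa$. Recall that $X_k=\{1,\dots,k\}$.

**Lemma 4.5.** *Let $p,q\in\operatorname{dom}g$ with $p(1)\ge\dots\ge p(n)$, and let $T$ be the set of $k\in\{1,\dots,n-1\}$ such that $X_k$ is tight at $x$. There are numbers $s_k\in[0,\,p(k)-p(k+1)]$, $k\in T$, such that $p'=p-\sum_{k\in T}s_k\chi_{X_k}$ satisfies*
$$\sum_{k\in T}\bigl(p'(k)-p'(k+1)\bigr)\le\kappa\operatorname{osc}q,\tag{4.3}$$
$$G_x(p')\le G_x(p)+\kappa\,G_x(q).\tag{4.4}$$

*Proof.* Put $u=p-q$, and set $s_k=0$ for $k\notin T$. Choose the remaining $s_k$ to maximize $\sum_ks_k$ subject to $0\le s_k\le p(k)-p(k+1)$ and
$$\sum_{k=i}^{j-1}s_k\le\max\{0,\,u(i)-u(j)\}\qquad(i<j,\ i\succeq j).\tag{4.5}$$
The vector $p'$ is nonincreasing. For $u'=p'-q$ and $i<j$ we have $u'(i)-u'(j)=u(i)-u(j)-\sum_{k=i}^{j-1}s_k$. Hence (4.5) implies
$$s_k>0,\quad i\le k<j,\quad i\succeq j\quad\Longrightarrow\quad u'(i)\ge u'(j).\tag{4.6}$$

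*Proof of (4.3).* Call a pair $(i,j)$ *short* if $i<j$, $i\succeq j$ and $u'(i)\le u'(j)$. Say that it *covers* $k$ if $i\le k<j$. A short pair satisfies $p'(i)-p'(j)\le\operatorname{osc}q$.

Let $k\in T$ with $p'(k)>p'(k+1)$. Since $s_k$ cannot be increased, some constraint (4.5) with $i\le k<j$ holds with equality. That pair is short and covers $k$.

Take a family of short pairs that covers all such $k$ and has minimum cardinality. If two of its pairs had the same first index or the same second index, one of them could be dropped. Two pairs $(i,j)$ and $(j,l)$ could be replaced by $(i,l)$, which is again short. So the pairs are disjoint as two-element subsets of $N$, and there are at most $\kappa$ of them. This gives (4.3).

*Proof of (4.4).* Split $\{1,\dots,n-1\}$ into the $\kappa$ groups $\{1,2\},\{3,4\},\dots$, the last of which may be a singleton. Pass from $p$ to $p'$ by subtracting the terms $s_k\chi_{X_k}$ one group at a time. Consider one step, from $\tilde p+w$ to $\tilde p$, with $w\ne0$. It suffices to show that
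$$G_x(\tilde p)\le G_x(\tilde p+w)+G_x(q).\tag{4.7}$$

Let $k\le l$ be the smallest and the largest index in the group with a positive coefficient. Put
$$I_1=X_k,\qquad I_2=X_l\setminus X_k,\qquad I_3=N\setminus X_l.$$
Then $|I_2|\le1$, and $w$ is maximal on $I_1$ and minimal on $I_3$. Put $\tilde u=\tilde p-q$. Since $\tilde u-u'$ is nonincreasing, (4.6) also holds for $\tilde u$. Define
$$\nu(i)=\begin{cases}\min\{\tilde u(i')\mid i'\succeq i\}&(i\in I_1),\\ \tilde u(i)&(i\in I_2),\\ \max\{\tilde u(i')\mid i\succeq i'\}&(i\in I_3).\end{cases}$$
Because $X_k$ and $X_l$ are tight, the minimum involves only elements of $I_1$ and the maximum only elements of $I_3$.

We check that $\nu$ is monotone. Let $i\succeq j$. If $i$ and $j$ lie in the same block, then $\nu(i)\ge\nu(j)$ by transitivity and $|I_2|\le1$. Otherwise, by tightness, the block of $i$ precedes that of $j$. Then $\nu(i)=\tilde u(i')$ and $\nu(j)=\tilde u(j')$, where $i'\succeq i\succeq j\succeq j'$, the element $i'$ is in the block of $i$, and $j'$ is in the block of $j$. Thus $i'\le k<j'$ or $i'\le l<j'$, and (4.6) gives $\tilde u(i')\ge\tilde u(j')$.

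The vector $a=\tilde u-\nu$ is nonnegative on $I_1$, zero on $I_2$, and nonpositive on $I_3$. Lemma 4.3, applied to $G_x$ at the point $q+\nu$, yields
$$G_x(\tilde p+w)+G_x(q+\nu)\ge G_x(\tilde p)+G_x(q+\nu+w)\ge G_x(\tilde p).$$
By Lemma 4.4, $G_x(q+\nu)\le G_x(q)$. This proves (4.7). □

We record a property of the open star, which is also used in Section 4.3. Let $K\subseteq\operatorname{st}(x)$ be nonempty and compact, and let $\ell$ be linear. If $\ell(x)$ is smaller than $\sup_{\operatorname{dom}f}\ell$, then so is $\ell(y)$ for every $y\in\operatorname{st}(x)$. Since $\operatorname{ri}(\operatorname{dom}f)$ is dense in $\operatorname{dom}f$, we get
$$\ell(x)<\sup_{\operatorname{dom}f}\ell\quad\Longrightarrow\quad\ell(z)\ge\max_K\ell\ \text{ for some }z\in\operatorname{ri}(\operatorname{dom}f).\tag{4.8}$$

*Proof of Theorem 3.3.* (i) We may assume $K\neq\emptyset$. For each set $X$ that is not tight at $x$, use (4.8) to choose $z_X\in\operatorname{ri}(\operatorname{dom}f)$ with $z_X(X)\ge y(X)$ for all $y\in K$. Choose also $q_X\in\partial f(z_X)$. Let $\Lambda\ge0$ be an upper bound for the finitely many numbers $\operatorname{osc}q_X$.

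Fix $y\in K$ and $t>0$. By Lemma 2.4 there is $q$ with $\omega_f(x;t)=G_x(q)+t\|q\|_\infty$. Put $\Phi(p)=p^{\mathrm T}y-g(p)$. Since $f$ is closed, $f(y)=\sup_p\Phi(p)$.

Let $p\in\operatorname{dom}g$. Renumber the coordinates so that $p$ is nonincreasing, and take $p'$ from Lemma 4.5. Since $y(X_k)\le x(X_k)$ for $k\in T$,
$$\Phi(p')-\Phi(p)=G_x(p)-G_x(p')+\sum_{k\in T}s_k\bigl(x(X_k)-y(X_k)\bigr)\ge-\kappa G_x(q).$$

Next we reduce the gaps at the indices $k\notin T$. Suppose that $p'(k)-p'(k+1)=\Lambda+s$ with $s>0$, and put $X=X_k$ and $\tilde p=p'-s\chi_X$. Every component of $\tilde p-q_X$ in $X$ is at least every component outside $X$. So for some $\alpha\in\mathbb R$, the vector $a=\tilde p-q_X-\alpha\mathbf 1$ is nonnegative on $X$ and nonpositive outside $X$. Apply Lemma 4.3 to $G_{z_X}$ at $q_X+\alpha\mathbf 1$, where this function vanishes, with $w=s\chi_X$. We get $G_{z_X}(p')\ge G_{z_X}(\tilde p)$, that is,
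$$g(p')-g(\tilde p)\ge s\,z_X(X)\ge s\,y(X).$$
Hence $\Phi(\tilde p)\ge\Phi(p')$. This step lowers the $k$th gap to $\Lambda$ and changes no other gap.

Repeating it for all such $k$, we arrive at a vector $p''$ with
$$\Phi(p'')\ge\Phi(p)-\kappa G_x(q),\qquad\operatorname{osc}p''\le2\kappa\|q\|_\infty+(n-1)\Lambda.$$
Let $z\in\operatorname{dom}f$ with $\|z-y\|_1\le t$. Since $z(N)=y(N)$,
$$f(z)\ge\Phi(p'')+p''^{\,\mathrm T}(z-y)\ge\Phi(p'')-\frac t2\operatorname{osc}p''\ge\Phi(p)-\kappa\,\omega_f(x;t)-\frac{(n-1)\Lambda}2\,t.\tag{4.9}$$
Such a $z$ exists because $y\in\operatorname{cl}(\operatorname{dom}f)$. Taking the supremum over $p$ shows that $f(y)<+\infty$ and proves (i) with $c=(n-1)\Lambda/2$.

(ii) Fix $y\in\operatorname{dom}f$ and $t>0$, and define $\Phi$ as before. Given $p\in\operatorname{dom}g$, renumber so that $p$ is nonincreasing. By Theorem 2.2 and (B2), there is a vertex $v$ at which all the sets $X_k$ are tight. Run the argument above with $x=v$. Now $T=\{1,\dots,n-1\}$, so the second reduction is not needed. In place of (4.9) we obtain $f(z)\ge\Phi(p)-\kappa\,\omega_f(v;t)$. Bound $\omega_f(v;t)$ by the maximum over all vertices and take the supremum over $p$. □

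### 4.3. Proof of Theorem 3.4

Subtracting the linear function $p\mapsto r\,p(1)$ preserves L-convexity and changes $\omega_g(\cdot\,;t)$ by at most $|r|t$. So we may assume $r=0$. Then $g$ and $\omega_g(\cdot\,;t)$ are constant in the direction $\mathbf 1$. The function $p\mapsto g(-p)$ is also L-convex with $r=0$, which allows us to interchange $\vee$ and $\wedge$.

**Lemma 4.6.** *Let $m_1,\dots,m_k\in\operatorname{dom}g$ and $t>0$.*

(i) *If $z\in\operatorname{dom}g$ and $m_l\le z+2t\mathbf 1$ for all $l$, then*
$$g(z\vee m_1\vee\dots\vee m_k)\le g(z)+\sum_l\omega_g(m_l;t).$$

(ii) *If $q$ is the join or the meet of $m_1,\dots,m_k$, then $\omega_g(q;t)\le\sum_l\omega_g(m_l;t)$.*

*Proof.* (i) The point $(z\wedge m_1)+t\mathbf 1$ is within distance $t$ of $m_1$. By (LF1),
$$g(z\vee m_1)-g(z)\le g(m_1)-g(z\wedge m_1)\le\omega_g(m_1;t).$$
Replace $z$ by $z\vee m_1$ and repeat.

(ii) Since $g$ is constant in the direction $\mathbf 1$, every $q\in\operatorname{dom}g$ satisfies
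$$\omega_g(q;t)=\sup\{g(q)-g(z)\mid q-2t\mathbf 1\le z\le q\}.\tag{4.10}$$
If $q$ is the join, apply (i) to each $z\in\operatorname{dom}g$ in this range. The case of the meet follows by symmetry. □

**Lemma 4.7.** *Let $q\in\mathbb R^n$. Suppose that for each $i\in N$ there are points $m_i^-,m_i^+\in\operatorname{dom}g$ at which $g$ is lower semicontinuous, with $m_i^-\le q\le m_i^+$ and $m_i^-(i)=q(i)=m_i^+(i)$. Then $q\in\operatorname{dom}g$ and*
$$\omega_g(q;t)\le\kappa\max_{i\in N}\max\{\omega_g(m_i^-;t),\,\omega_g(m_i^+;t)\}\qquad(t>0).$$

*Proof.* We have $q=\bigvee_im_i^-\in\operatorname{dom}g$, and $g$ is lower semicontinuous at $q$ by Lemma 4.6(ii). Let $\eta>0$. Lemma 2.4, applied with a sufficiently small radius, gives $x\in\mathbb R^n$ with
$$g(z)\ge g(q)+x^{\mathrm T}(z-q)-\eta\qquad(z\in\mathbb R^n).$$
One of $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$ has at most $\kappa$ elements. By symmetry we may assume that $S=\operatorname{supp}^+(x)$ does.

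Let $z\in\operatorname{dom}g$ with $q-2t\mathbf 1\le z\le q$, and let $z'$ be the join of $z$ and the points $m_i^-$, $i\in S$. Then $z'\le q$, with equality on $S$. Hence $x^{\mathrm T}(z'-q)\ge0$, and Lemma 4.6(i) gives
$$g(q)-\eta\le g(z')\le g(z)+\sum_{i\in S}\omega_g(m_i^-;t).$$
By (4.10), the asserted bound holds up to the arbitrary error $\eta$. □

*Proof of Theorem 3.4.* (i) We build the points $m_i^\pm$ from meets and joins, as in the proof of [15, Theorem 4.2]. Assume $K\neq\emptyset$. For each $(i,j)\in N\times N$ choose $z_{ij}\in\operatorname{dom}g$ with
$$z_{ij}(j)-z_{ij}(i)\ge q(j)-q(i)\qquad(q\in K),$$
as follows. If $p$ maximizes $z(j)-z(i)$ over $\operatorname{dom}g$, and in particular if $i=j$, take $z_{ij}=p$. Otherwise take $z_{ij}\in\operatorname{ri}(\operatorname{dom}g)$, using (4.8). At the points of the second kind $g$ has a subgradient, so there is $\Lambda\ge0$ with $\omega_g(z_{ij};t)\le\Lambda t$ for all of them and all $t$.

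For $q\in K$ put
$$m_i^+=\bigvee_{j\in N}\bigl(z_{ij}+(q(i)-z_{ij}(i))\mathbf 1\bigr),\qquad m_i^-=\bigwedge_{j\in N}\bigl(z_{ji}+(q(i)-z_{ji}(i))\mathbf 1\bigr).$$
These points lie in $\operatorname{dom}g$ and satisfy $m_i^-\le q\le m_i^+$, with equality in coordinate $i$. In each expression all terms coming from $p$ are the same vector, so they need to be counted only once. Lemma 4.6(ii) gives
$$\omega_g(m_i^\pm;t)\le\omega_g(p;t)+(n-1)\Lambda t.$$
In particular, $g$ is lower semicontinuous at $m_i^\pm$. Lemma 4.7 now proves (i).

(ii) For $q\in\operatorname{dom}g$ and $i\in N$, the section $\{z\in\operatorname{dom}g\mid z(i)=q(i)\}$ is an affine copy of the polytope $\operatorname{dom}g/\mathbb R\mathbf 1$. It is a compact sublattice of $\mathbb R^n$, so it has a least element $m_i^-$ and a greatest element $m_i^+$. Both are vertices, and Lemma 4.7 applies. □

### 4.4. Proof of Corollary 3.5

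Assertion (i) follows directly from Theorems 1.1 and 1.2.

For (ii), Theorems 3.3(i) and 3.4(i), with (2.1) for the $\natural$-variants, show that $\operatorname{st}(x)\subseteq H_\alpha$ whenever $x\in H_\alpha$. If $x,y\in H_\alpha$, the half-open segment $[x,y)$ lies in $\operatorname{st}(x)$. So $H_\alpha$ is convex. Now let $y\in\operatorname{cl}(\operatorname{dom}f)\setminus H_\alpha$, and let $F$ be the smallest face containing $y$. Then $y\in\operatorname{st}(x)$ for every $x\in F$, so $F\cap H_\alpha=\emptyset$.

For (iii), a subgradient $q$ at $x$ gives $\omega_f(x;t)\le t\|q\|_*$. Conversely, suppose that $\omega_f(x;t)\le ct$ for small $t$. Lemma 2.4 gives vectors $q_t$ with $\|q_t\|_*\le c$ and
$$f(z)\ge f(x)+q_t^{\mathrm T}(z-x)-ct\qquad(z\in\mathbb R^n).$$
Any accumulation point of $q_t$ as $t\downarrow0$ is a subgradient at $x$. The last assertion of (iii) now follows from Theorem 1.3. □
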